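# A Universal Regularization Parameter for Penalized Non-Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** To select covariates in a non-linear mixed model, Fort, Ollier and Samson use a lasso penalty in which each coefficient is divided by the standard deviation of the corresponding random effect. We ask whether this normalization makes the regularization parameter independent of the model, and what it costs. With $N$ subjects and $d$ penalized coefficients, we prove that $\sqrt{2N\log d}$ is a threshold valid for all measurable regression functions and all normalized designs. Above it, if no covariate is influential, then with probability tending to one no global maximizer of the non-concave criterion selects a covariate. This holds with unknown intercepts and variances when $d$ grows at least as a power of $N$, and the constant is sharp. When these parameters are known, the worst-case probability of a false selection is asymptotically $e$ times that of the Gaussian linear model. The same tuning yields an oracle inequality which requires neither smoothness nor identifiability, and the usual sparse rate in identifiable models. The cost appears when a variance is small: its estimate is inflated, and the worst-case squared Hellinger risk over smooth models is of exact order $(\log d/N)^{2/5}$.

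## 1 Introduction

Covariates are often selected in a mixed model by computing

$$\hat\theta\in\operatorname{argmax}_{\theta\in\Theta}F(\theta),\qquad F:=\ell-\lambda g,\tag{1}$$

where $\lambda>0$ and $\ell$ is the log-likelihood of the $\mathbb R^J$-valued observations

$$Y_k=f_k(Z_k)+\sigma\xi_k,\qquad Z_{kr}=a_r+\langle x_k,\mu_r\rangle+\omega_r\eta_{kr},\qquad k\le N,\ r\le R.\tag{2}$$

The vectors $\xi_k\in\mathbb R^J$ and $\eta_k\in\mathbb R^R$ are independent and standard Gaussian. The covariates $x_k\in\mathbb R^D$ and the functions $f_k$ are known. We write $\theta=(\nu,\mu)$, where $\nu=(a,\omega,\sigma)$ and $\mu=(\mu_1,\dots,\mu_R)$ has $d:=RD\ge2$ components. The penalty is

$$g(\theta)=\|\mu\|_\omega:=\sum_{r=1}^R\frac{\|\mu_r\|_1}{\omega_r}.\tag{3}$$

Throughout the paper, we assume

**H1.** The functions $f_k:\mathbb R^R\to\mathbb R^J$ are Borel measurable, and $\sum_kx_{kj}^2\le N$ for every $j\le D$.

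**H2.** $\Theta=K\times\mathbb R^d$, where $K=[-M,M]^R\times[1/M,M]^{R+1}$ and $M\ge2$.

A first example is the linear mixed model, $f_k(z)=Tz$. A second one comes from pharmacokinetics, where $f_k(z)$ collects the values of the solution of a differential equation at the sampling times of subject $k$. In that case $\ell$ has no closed form and is in general not concave.

Fort, Ollier and Samson (2019) designed stochastic proximal-gradient algorithms for Eq. (1). They noticed that the ordinary lasso retains too many covariates when some $\omega_r$ is small. They therefore adapted to latent variables the scale-invariant penalty of Städler, Bühlmann and van de Geer (2010), which gives Eq. (3). On real data, they solve Eq. (1) for forty values of $\lambda$ and compare the fits by an information criterion. Such grid searches remain the practice (Caillebotte, Kuhn and Lemler, 2025).

The penalty (3) makes $\lambda$ independent of the units of $Z_k$. In this paper, we ask whether it also makes $\lambda$ independent of the functions $f_k$, and whether something is lost in exchange. Both answers are positive, and the relevant value is

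$$\lambda_\star:=\sqrt{2N\log d}.\tag{4}$$

In Section 2, we bound the maximum of the penalized likelihood by a mixture of likelihoods. The mixing measure is the spike-and-tails prior of Miyaguchi and Yamanishi (2019), who used it to bound a minimax regret. Their bound involves the Euclidean smoothness constant of the loss, which here would be the largest eigenvalue of $\sum_kx_kx_k'$. We show that the curvature along each coordinate is enough, and that the spike can be removed when the maximizer is not zero.

Section 3 contains the main results: $\lambda_\star$ is the sharp threshold for false selection over all the models satisfying H1, and it yields an oracle inequality. For Gaussian linear models, this threshold goes back to Donoho and Johnstone (1994). See Belloni, Chernozhukov and Wang (2011) and Sun and Zhang (2012) for an unknown variance, and Zhang and Zhang (2012) for concave penalties. Calibration under the null model was extended to other losses by Giacobino et al. (2017) and by Sardy, van Cutsem and van de Geer (2026). For a non-concave criterion, their calibration makes the null model a *local* maximizer.

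Global maximizers of non-concave likelihoods were studied by Städler et al. (2010) and, for linear mixed models, by Schelldorfer, Bühlmann and van de Geer (2011). These works require bounded linear predictors, identifiability and a non-singular Fisher information. Their $\lambda$ exceeds $\lambda_\star$ by powers of $\log N$ and by a constant which depends on the model. Section 3 needs none of these conditions. To our knowledge, no sharp threshold was available for the global maximizer in a non-linear mixed model.

Rates of convergence are derived in Section 4. When the variances stay away from zero, we obtain the usual sparse rate. When a variance is small, which is the situation that motivated Eq. (3), the rate is polynomially slower. Sun and Zhang (2010) observed that the penalty of Städler et al. biases the noise level of a linear regression upwards. For a latent variance the effect is much stronger, and we find its exponent. Section 5 applies the results to the pharmacokinetic model of Fort et al. All the proofs are in the Appendix.

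## 2 The penalized likelihood and a mixture of likelihoods

### 2.1 Curvature along a coordinate

Let $\varphi_{k,\theta}$ be the Gaussian density of $U_k:=(Z_k,\sigma\xi_k)$. The density of $Y_k$ is

$$p_{k,\theta}(y)=\int\varphi_{k,\theta}\big(z,y-f_k(z)\big)\,dz.\tag{5}$$

It is positive, infinitely differentiable in $\theta$, and at most $(2\pi\sigma^2)^{-J/2}$. Hence $F$ attains its maximum on $\Theta$, and $\hat\theta$ denotes any measurable maximizer. Since $Y_k$ is a fixed function of $U_k$,

$$\frac{p_{k,\theta'}(Y_k)}{p_{k,\theta}(Y_k)}=\mathbb E_\theta\left[\frac{\varphi_{k,\theta'}(U_k)}{\varphi_{k,\theta}(U_k)}\,\Big|\,Y_k\right].\tag{6}$$

We use the normalized quantities

$$b_r:=\sqrt N\,\mu_r/\omega_r,\qquad t:=\lambda/\sqrt N,$$

and write $\ell(\nu,b)$ for the log-likelihood in these coordinates, so that $F=\ell(\nu,b)-t\|b\|_1$. When the observations are independent with true densities $p_k^\star$, the loss is the cumulated squared Hellinger distance

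$$H^2(\theta):=\sum_{k=1}^Nh^2(p_k^\star,p_{k,\theta}),\qquad h^2(p,p'):=1-\int\sqrt{pp'}.$$

Let $\mathcal C$ be the set of continuous functions $G:\mathbb R^d\to\mathbb R$ which are bounded from above and such that $b_i\mapsto G(b)+b_i^2/2$ is convex for each $i$, the other coordinates being fixed. This set is convex, contains the constants, and is invariant under translations of $b$.

**Proposition 1.** *For every $\nu$ with positive $\omega$ and $\sigma$, the functions $\ell(\nu,\cdot)$ and $H^2(\nu,\cdot)$ belong to $\mathcal C$. So does $\max_{\nu\in K}\ell(\nu,\cdot)$.*

For $\ell$, this reflects the classical fact that the observed information is at most the complete information (Louis, 1982). A bound on the complete information is also what Fort et al. use to interpret their algorithms as generalized EM algorithms. Scale invariance matters here because, in the coordinates $b$, the complete information does not depend on $\nu$.

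### 2.2 Domination by a mixture

For $t>0$, define the measures

$$v_t(du):=t^{-1}e^{t^2/2-1-t|u|}\,\mathbf 1_{|u|\ge t}\,du,\qquad w_t:=(\delta_0+v_t)^{\otimes d},\qquad w_t^+:=w_t-\delta_0.$$

Writing $|\cdot|$ for the total mass, we have

$$|v_t|=\frac{2e^{-t^2/2}}{e\,t^2},\qquad |w_t^+|=(1+|v_t|)^d-1.\tag{7}$$

**Proposition 2.** *Let $G\in\mathcal C$ and $t>0$.*

*(i) $\sup_b\exp\big(G(b)-t\|b\|_1\big)\le\int e^G\,dw_t$.*

*(ii) If $G-t\|\cdot\|_1$ has a non-zero global maximizer, then $e^{G(0)}\le e\,(1+t^2)\int e^G\,dw_t^+$.*

Both propositions are proved in Appendix A. For $d=1$, statement (i) is due to Miyaguchi and Yamanishi (2019); we reproduce their computation for completeness.

## 3 False selection and risk of the estimator

In Theorems 3 and 4, the data follow Eq. (2) with $\theta^\star=(\nu^\star,0)$ and $\nu^\star\in K$. We denote by $\mathcal F$ the event of a *false selection*: some global maximizer of $F$ has $\mu\ne0$. The standard Gaussian tail function is $\bar\Phi$.

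We start with the case when $\nu^\star$ is known, so that $F$ is maximized over $\{\nu^\star\}\times\mathbb R^d$. For fixed $R$, $J$ and $\nu^\star$, let $\pi(t,d)$ be the supremum of $\mathbb P(\mathcal F)$ over all $N$ and all functions and designs satisfying H1, with $\lambda=t\sqrt N$.

**Theorem 3.** *For all $t>0$, $\pi(t,d)\le4d\,e^{-t^2/2}$. Moreover, when $d\,\bar\Phi(t)\to0$,*

$$\pi(t,d)=(e+o(1))\;2d\,\bar\Phi(t).$$

If the $Z_k$ were observed, the worst-case probability would be equivalent to the Bonferroni bound $2d\bar\Phi(t)$. An arbitrary non-linearity, with all the remote local maxima that it may create, thus costs exactly a factor $e$. The first bound can be used at any sample size. For $N=40$ and $d=600$, the value $\lambda=29.4$ guarantees $\mathbb P(\mathcal F)\le0.05$.

We now return to the maximization over $K\times\mathbb R^d$.

**Theorem 4.** *Fix $R$, $J$ and $M$.*

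*(i) For every $\varepsilon\in(0,1)$, there is a constant $C=C(\varepsilon,R,J,M)$ such that*

$$\mathbb P(\mathcal F)\le\frac1N+C\,N^\varepsilon\,d\,\exp\Big(-(1-\varepsilon)\frac{\lambda^2}{2N}\Big).\tag{8}$$

*In particular, suppose that $d\ge N^c$ and $\lambda\ge(1+c')\lambda_\star$ for some fixed $c,c'>0$. Then $\mathbb P(\mathcal F)\to0$ as $N\to\infty$, uniformly in the functions $f_k$, the design and $\nu^\star$.*

*(ii) Fix $\nu^\star$ in the interior of $K$. Suppose that $N,d\to\infty$, $\log d=o(N)$ and $\lambda\le(1-c')\lambda_\star$ for some fixed $c'>0$. Then there are linear functions $f_k$ and designs satisfying H1 for which $\mathbb P(\mathcal F)\to1$.*

A union bound over a grid of $K$ would give a fixed power of $N$ in place of $N^\varepsilon$. This would change the threshold when $d$ is polynomial in $N$. The usual remedy is to localize $\hat\nu$ near $\nu^\star$, but under H1 the parameter $\nu$ need not be identifiable. We use instead the fact that $\ell$ is smooth in $\nu$ with bounds that do not involve $f_k$ (Lemmas 10 and 11).

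The example in (ii) also accounts for the over-selection reported by Fort et al. With the unscaled penalty $\lambda\|\mu\|_1$, it produces a false selection for all $\lambda\le(1-c')\lambda_\star/\omega_1^\star$.

The next result shows that the same tuning is suitable for estimation. The model may be misspecified, and KL denotes the Kullback–Leibler divergence.

**Theorem 5.** *Let $Y_1,\dots,Y_N$ be independent with arbitrary densities $p_k^\star$. Let $\varepsilon\in(0,1]$ and $\lambda\ge(1+\varepsilon)\lambda_\star$. Then*

$$\frac\varepsilon4\,\mathbb E\big[H^2(\hat\theta)+\lambda g(\hat\theta)\big]\le\inf_{\theta\in\Theta}\Big\{\sum_k\mathrm{KL}(p_k^\star\|p_{k,\theta})+\lambda g(\theta)\Big\}+C_0\log(NM),$$

*where $C_0$ depends only on $R$ and $J$.*

Bounds of this form were obtained by Barron et al. (2008) and Chatterjee and Barron (2014) for linear regression, log-linear densities and Gaussian graphical models. We follow their idea of adding a Hellinger-type loss to the log-likelihood ratio. The new features of Theorem 5 are that it covers every model (2), and that it holds down to the threshold of Theorem 4.

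The proofs of Theorems 3, 4 and 5 are in Appendices C, D and E.

## 4 Rates of convergence

In this section, $R$, $J$, $\varepsilon\in(0,1]$ and a constant $C_\star\ge1$ are fixed. We take

$$\lambda=(1+\varepsilon)\lambda_\star,\qquad\text{and assume}\qquad\rho_N:=\frac{\log d}N\to0.$$

The Euclidean norm is denoted by $\|\cdot\|$. The proofs are in Appendix F.

### 4.1 Variances bounded away from zero

To pass from densities to parameters, we strengthen H1 as follows.

**H3.**

a) $J>R$, and all the $f_k$ are equal to a fixed injective and locally Lipschitz function $f$.

b) $\sum_kx_k=0$, $|x_{kj}|\le C_\star$, and for all $u\in\mathbb R^D$,
$$N^{-1}\sum_k\langle x_k,u\rangle^2\ge C_\star^{-1}\|u\|^2-C_\star\rho_N\|u\|_1^2.$$

The last inequality is the restricted eigenvalue condition in the form used by Loh and Wainwright (2012).

**Theorem 6.** *Assume H3, and let $M$ be fixed. Suppose that the data follow Eq. (2) with $\theta^\star\in\Theta$, where $\|\mu^\star\|_1\le C_\star$ and $\mu^\star$ has at most $s\ge1$ non-zero components. There is a constant $C$, independent of $N$, $d$ and $s$, such that for $N$ large enough, with probability at least $1-2/N$,*

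$$\|\hat\theta-\theta^\star\|^2\le C\,\frac{s\log d+\log N}N.$$

The constant $C$ depends on $f$, but the value of $\lambda$ does not.

### 4.2 Small variances

We now take $M=N$, so that the estimator is free to choose very small variances.

**H4.**

a) The $f_k$ are twice continuously differentiable, and their first and second derivatives are bounded by $C_\star e^{C_\star\|z\|}$.

b) The data follow Eq. (2) with $|x_{kj}|$, $\|a^\star\|$ and $\|\mu^\star\|_1$ at most $C_\star$, with $\sigma^\star\in[1/C_\star,C_\star]$ and $\omega^\star\in[0,C_\star]^R$.

**Theorem 7.** *Assume H4, and let $M=N$. There is a constant $C=C(\varepsilon,R,J,C_\star)$ such that, for $N$ large enough,*

$$N^{-1}\,\mathbb E\,H^2(\hat\theta)\le C\rho_N^{2/5},$$

*and, for every $u>0$,*

$$\mathbb P\Big(\hat\omega_r^2\ge u\,\|\hat\mu_r\|_1^2\,\rho_N^{1/5}\ \text{ for all } r\Big)\ge1-C\sqrt u.\tag{9}$$

Eq. (9) holds even when $\omega_r^\star=0$. In that case, unless the covariate effects $\hat\mu_r$ are shrunk towards zero, the error on the variance is at least of order $(\log d/N)^{1/5}$. The reason is that raising a standard deviation from $0$ to $\omega$ costs only $O(N\omega^4)$ in expected log-likelihood, while the penalty is of order $\lambda/\omega$.

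### 4.3 A toy example

The exponent $2/5$ is attained in the linear mixed model with a single influential covariate.

**Proposition 8.** *In the setting of Theorem 7, let $f_k(z)=Tz$, where $T$ is a fixed $J\times R$ matrix of rank $R<J$. Suppose that $N$ is even, $|x_{kj}|\le1$, $x_{k1}=(-1)^k$, $\mu_1^\star=(1,0,\dots,0)$ and $\omega_1^\star=0$. Then there is $c>0$ such that $N^{-1}\mathbb E H^2(\hat\theta)\ge c\rho_N^{2/5}$ for $N$ large enough.*

## 5 Application to a pharmacokinetic model

Fort et al. (2019, Section 5) consider a two-compartment model with first-order absorption. The vector $z\in\mathbb R^5$ contains the logarithms of two volumes, two clearances and an absorption rate. The amounts of drug at time $\tau$ are $e^{\tau B(z)}A_0$, and the observed concentration is one of these amounts divided by a volume. Theorems 3 to 5 apply as soon as the covariates are normalized.

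The matrix $B(z)$ has non-negative off-diagonal entries and non-positive column sums, so $e^{\tau B(z)}$ is a contraction for $\|\cdot\|_1$. The entries of $B(z)$ are linear combinations of exponentials of linear forms in $z$. By Duhamel's formula, H4a) holds when the doses and the sampling times are bounded. Under H4b), the estimator therefore satisfies Eq. (9).

Theorem 6 does not cover this model. The absorption rate can be exchanged with a disposition rate, so the regression function is not injective.

## 6 Conclusion

The scale-invariant penalty can be tuned from $N$ and $d$ alone. The value $\sqrt{2N\log d}$ is the sharp threshold for false selection over all non-linear mixed models, and a slightly larger value controls the risk. In exchange, small random-effect variances are overestimated, by an amount which decreases very slowly with $N$.

Our results have three limitations. They concern global maximizers, which a stochastic proximal-gradient algorithm is not guaranteed to find. False selection is controlled only when no covariate is influential. Finally, the constant in Eq. (8) is not explicit, so the calibration with unknown $\nu$ is asymptotic.

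# Appendix

The letters $C$ and $c$ denote positive constants whose value may change from line to line.

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Set $c_{kr}:=\langle x_k,b_r\rangle/\sqrt N$. Passing from $(\nu,0)$ to $(\nu,b)$ amounts to shifting $\eta_{kr}$ by $c_{kr}$. By Eq. (6),

$$\ell(\nu,b)-\ell(\nu,0)=\log\mathbb E_{\nu,0}\Big[\exp\Big(\sum_{k,r}c_{kr}\eta_{kr}\Big)\Big|\,Y\Big]-\frac12\sum_{k,r}c_{kr}^2.\tag{10}$$

The first term is convex in $b$. The second derivative of $\frac12\sum c_{kr}^2$ with respect to $b_{rj}$ is $N^{-1}\sum_kx_{kj}^2\le1$. Hence $\ell(\nu,\cdot)\in\mathcal C$. Taking the maximum over the compact set $K$ preserves continuity, boundedness from above and the convexity property.

For $H^2$, fix $k$, $r$ and $\theta$. Let $p_u$ be the density of $Y_k$ when $\eta_{kr}$ is further shifted by $u$, and set $A(u):=\int\sqrt{p_k^\star p_u}$. We have $\sqrt{p_u}\le\sqrt{p_0}+(p_u-p_0)/(2\sqrt{p_0})$. By the Cauchy–Schwarz inequality, then by Eq. (6) and Jensen's inequality,

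$$A(u)+A(-u)-2A(0)\le\Big\|\frac{p_u+p_{-u}}{2p_0}-1\Big\|_{L^2(p_0)}\le\big\|e^{-u^2/2}\cosh(u\eta_{kr})-1\big\|_{L^2}=\sqrt{\cosh(u^2)-1}.$$

The right-hand side is at most $u^2$ for $|u|\le1$, and the same bound holds around any base point. Thus $u^2/2-A(u)$ is locally midpoint convex. It is continuous by Scheffé's lemma, hence convex. An increment $\delta$ of $b_{rj}$ corresponds to $u=x_{kj}\delta/\sqrt N$. Summing over $k$ and using H1 gives the convexity property for $H^2$. Finally, $H^2$ is continuous and at most $N$. ∎

**Proof of Proposition 2.** First let $d=1$. Let $x$ maximize $G-t|\cdot|$, with maximal value $m$. If $x=0$, (i) is clear. Otherwise, by symmetry, assume $x>0$. Since $G\in\mathcal C$, there is $\gamma$ such that

$$G(u)\ge G(x)+\gamma(u-x)-(u-x)^2/2\quad\text{for all }u.$$

Since $G(u)\le G(x)+t(u-x)$ near $x$, we have $\gamma=t$. Therefore $e^{G(0)}\ge e^me^{-x^2/2}$ and $\int e^Gdv_t\ge e^mI(x)$, where

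$$I(x):=t^{-1}e^{t^2/2-1}\int_{t-x}^\infty e^{-y^2/2}dy.$$

The function $e^{-x^2/2}+I(x)$ is at least $1$ at $x=0$, and its derivative is $e^{-x^2/2}(e^{tx-1}/t-x)\ge0$. This proves (i). The inequality $\int_t^\infty e^{-y^2/2}dy\ge te^{-t^2/2}/(1+t^2)$ gives $I(x)\ge I(0)\ge1/(e(1+t^2))$. Hence, if there is a non-zero maximizer,

$$e^m\le e(1+t^2)\int e^Gdv_t.\tag{11}$$

For general $d$, fix $b$ and apply (i) to the first coordinate, the others being frozen. Then apply it to the second coordinate under the integral sign, and so on. This gives (i).

For (ii), let $\hat b$ be a maximizer and assume, without loss of generality, that its first coordinate is not zero. Apply Eq. (11) to this coordinate and (i) to the others:

$$e^{G(0)}\le e^{G(\hat b)-t\|\hat b\|_1}\le e(1+t^2)\int e^G\,d\big(v_t\otimes(\delta_0+v_t)^{\otimes(d-1)}\big).$$

The last measure is at most $w_t^+$. ∎

## B Technical lemmas

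Set $q:=2R+1$. The first lemma uses the classical bracketing of a Gaussian density by a wider one (see e.g. Genovese and Wasserman, 2000).

**Lemma 9.** *Let $c_0:=3(R+J)$. There is a map $\nu\mapsto\nu'$ defined on $K$, taking at most $(5NM^2)^q$ values, with the following property. For every $\mu$, the parameters $\theta=(\nu,\mu)$ and $\theta'=(\nu',\mu)$ satisfy*

$$\omega_r'\ge\omega_r,\qquad\ell(\theta)\le\ell(\theta')+c_0,\qquad H^2(\theta)\le2H^2(\theta')+c_0.$$

*Proof.* Round $a_r$ to a grid of mesh $1/(MN)$. Choose $\omega_r'$ in $\{M^{-1}e^{i/N},\,i\in\mathbb N\}$ with $e^{1/N}\le\omega'_r/\omega_r\le e^{2/N}$, and choose $\sigma'$ in the same way. Each coordinate of $\nu'$ takes at most $5NM^2$ values.

For $\omega'>\omega$, the ratio of the densities of $\mathcal N(m,\omega^2)$ and $\mathcal N(m',\omega'^2)$ is at most

$$\frac{\omega'}\omega\exp\frac{(m-m')^2}{2(\omega'^2-\omega^2)}.$$

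Here $|m-m'|\le1/(MN)$ and $\omega'^2-\omega^2\ge2/(M^2N)$, so this is at most $e^{3/N}$. By Eq. (5), $p_{k,\theta}\le e^{c_0/N}p_{k,\theta'}$, which gives the bound on $\ell$. It also gives $h^2(p_{k,\theta},p_{k,\theta'})\le c_0/(2N)$, and the bound on $H^2$ follows from the triangle inequality for $h$. ∎

**Lemma 10.** *Let the data follow Eq. (2) with $\theta^\star=(\nu^\star,0)\in\Theta$, and set*

$$X_k(\nu,b):=\log\big(p_{k,(\nu,b)}(Y_k)/p_{k,\theta^\star}(Y_k)\big).$$

*There are events $\mathcal A_k\in\sigma(Y_k)$, with $\mathbb P(\mathcal A_k^c)\le N^{-2}$, on which the following holds. For every $b$ and every integer $\kappa\ge1$, the function $X_k(\cdot,b)$ and its derivatives of order at most $\kappa$ are bounded on $K$ by $CL^\kappa$. Here $L:=1+\log N+\|b\|_1^2$ and $C=C(\kappa,R,J,M)$.*

*Proof.* Write $\varphi_{k,(\nu,b)}=e^{-Q}$. For $u=(z,z')\in\mathbb R^R\times\mathbb R^J$,

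$$Q(u)=\frac12\sum_r\Big(\frac{z_r-a_r}{\omega_r}-c_{kr}\Big)^2+\frac{\|z'\|^2}{2\sigma^2}+\sum_r\log\omega_r+J\log\sigma+\frac{R+J}2\log2\pi.$$

By H1, $|c_{kr}|\le\|b\|_1$. Hence, for $\nu\in K$ and $0\le|\beta|\le\kappa$,

$$|\partial_\nu^\beta Q(u)|\le C(L+\|u\|^2),\qquad Q(u)\ge\frac{\|u\|^2}{4M^2}-CL.\tag{12}$$

Let $\bar p_k$ be the probability density obtained from Eq. (5) when $\varphi_{k,\theta}$ is replaced by the density of $\mathcal N(0,4M^2I)$. Set

$$\mathcal A_k:=\{\bar p_k(Y_k)\le N^2p_{k,\theta^\star}(Y_k)\}.$$

Markov's inequality gives $\mathbb P(\mathcal A_k^c)\le N^{-2}$.

Let $\Pi_{\nu,b}$ denote the conditional law of $U_k$ given $Y_k$ under $(\nu,b)$. By Eq. (5) and the second bound in Eq. (12), we have on $\mathcal A_k$

$$1\le\Pi_{\nu,b}\big(e^{\|u\|^2/(8M^2)}\big)\le e^{CL}\frac{\bar p_k(Y_k)}{p_{k,(\nu,b)}(Y_k)}\le e^{CL-X_k(\nu,b)}.\tag{13}$$

Thus $X_k\le CL$. At the point $(\nu^\star,0)$, Eq. (13) gives $\Pi_{\nu^\star,0}(\|u\|^2)\le CL$. Let $Q^\star$ be the function $Q$ at this point. By Eq. (6) and Jensen's inequality,

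$$X_k(\nu,b)\ge\Pi_{\nu^\star,0}(Q^\star-Q)\ge-CL.$$

We insert this bound in Eq. (13) and obtain $\Pi_{\nu,b}(\|u\|^{2j})\le CL^j$ for $j\le\kappa$.

A derivative of $X_k$ of order $j\ge1$ is a fixed linear combination of products of terms $\Pi_{\nu,b}(\prod_i\partial^{\beta_i}_\nu Q)$. Each product contains at most $j$ derivatives of $Q$ in total. By Eq. (12), this derivative is bounded by $CL^j$. ∎

**Lemma 11.** *Let $\alpha\in(0,1)$, $A\ge1$, and let $\kappa\ge1$ be an integer. Let $X_1,\dots,X_N$ be independent random $C^\kappa$ functions on $K$ whose partial derivatives of order $0$ to $\kappa$ are bounded by $A$. Assume that $\mathbb Ee^{X_k(\nu)}\le1$ for all $k$ and $\nu$. Then $S:=\sum_kX_k$ satisfies*

$$\mathbb E\exp\big(\alpha\sup_KS\big)\le CN^{2q/\kappa}A^C,\qquad C=C(\alpha,\kappa,K).$$

*Proof.* Cover $K$ by at most $C(NA)^{q/\kappa}$ closed sub-boxes of diameter at most $(NA)^{-1/\kappa}$, and let $I$ be one of them. By Taylor's formula,

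$$|S(\nu)-\langle P(\nu),V\rangle|\le C_1\quad\text{for }\nu\in I.\tag{14}$$

Here $P(\nu)\in\mathbb R^n$ is the vector of the monomials in $\nu$ of degree less than $\kappa$, and $V$ is a random vector. The constants $n$ and $C_1$ depend only on $q$ and $\kappa$.

Set $\gamma(\nu):=-\mathbb ES(\nu)$. For $u\ge-A$, we have $e^u-1-u\ge u^2/(2+A)$. Hence $\sum_k\mathbb EX_k(\nu)^2\le3A\gamma(\nu)$. By Bernstein's inequality, $|S(\nu)+\gamma(\nu)|\le\sqrt{6A\gamma(\nu)y}+4Ay/3$ with probability at least $1-2e^{-y}$. Therefore

$$\mathbb P\big(|S(\nu)+\gamma(\nu)|>\gamma(\nu)/2+5Ay\big)\le2e^{-y}.\tag{15}$$

Fix $x\ge1$ and set $y:=x+q\log(NA)$. We split $I$ into $I_1:=I\cap\{\gamma>10Ay\}$ and $I_2:=I\cap\{\gamma\le10Ay\}$.

*The set $I_1$.* By Eq. (15), $\mathbb P(S(\nu)>0)\le2e^{-y}$ for each $\nu\in I_1$. The function $S$ is $NA$-Lipschitz for $\|\cdot\|_1$, and $I_1$ contains a $(NA)^{-1}$-net with at most $C(NA)^q$ points. Hence $\mathbb P(\sup_{I_1}S>1)\le Ce^{-x}$.

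*The set $I_2$.* This set is compact and deterministic; assume it is not empty. As in Auerbach's lemma, choose $\nu_1,\dots,\nu_{n'}\in I_2$ such that the $P(\nu_i)$ form a basis of the span of $P(I_2)$ with the largest determinant in absolute value. By Cramer's rule, for $\nu\in I_2$,

$$P(\nu)=\sum_iu_i(\nu)P(\nu_i),\qquad u(\nu)\in[-1,1]^{n'}.$$

By Eqs. (14) and (15), with probability at least $1-2ne^{-x}$,

$$\max_i|\langle P(\nu_i),V\rangle|\le\Gamma:=20Ay+C_1.$$

Divide $[-1,1]^{n'}$ into at most $(2n\Gamma+1)^n$ cubes of side at most $1/(n\Gamma)$. For each cube which meets $u(I_2)$, select a point $\nu'\in I_2$ with $u(\nu')$ in that cube. On the above event, $S(\nu)\le S(\nu')+1+2C_1$ whenever $u(\nu)$ and $u(\nu')$ lie in the same cube. Moreover, $\mathbb P(S(\nu')>x)\le e^{-x}$ by Markov's inequality.

Combining the two sets, we obtain for all $x\ge1$

$$\mathbb P\big(\sup_IS>x+1+2C_1\big)\le C\big(Ax\log(2NA)\big)^ne^{-x}.$$

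Since $\alpha<1$, integration gives $\mathbb E\exp(\alpha\sup_IS)\le C(A\log(2NA))^n$. We conclude by summing over the boxes. ∎

**Lemma 12.** *Assume H3a). For $\psi=(m,\omega,\sigma)$, let $p_\psi$ be the density of $f(Z)+\sigma\xi$, where $Z\sim\mathcal N(m,\operatorname{diag}(\omega_r^2))$. For each compact subset of $\mathbb R^R\times(0,\infty)^{R+1}$, there is $c>0$ such that $h(p_\psi,p_{\psi'})\ge c\|\psi-\psi'\|$ on this subset.*

*Proof.* The map $\psi\mapsto p_\psi$ is continuously differentiable into $L^1$, since it is the image of a Gaussian family by a linear contraction. Also $\|p-p'\|_{L^1}\le2\sqrt2\,h(p,p')$. By compactness, it suffices to prove that this map and its differentials are injective.

Let $\Lambda_\psi$ be the law of $f(Z)$. It is singular, because $f$ is locally Lipschitz and $J>R$. The Fourier transform of $p_\psi$ is $\widehat\Lambda_\psi(u)e^{-\sigma^2\|u\|^2/2}$. Since $f$ is continuous and injective, a finite signed measure on $\mathbb R^R$ is determined by its image under $f$.

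Suppose that $p_\psi=p_{\psi'}$. If $\sigma<\sigma'$, then $\Lambda_\psi$ is a Gaussian convolution of $\Lambda_{\psi'}$, which contradicts its singularity. By symmetry $\sigma=\sigma'$. Then $\Lambda_\psi=\Lambda_{\psi'}$, and $\psi=\psi'$.

Suppose now that the derivative of $p_\psi$ vanishes in a direction $(\dot m,\dot\omega,\dot\sigma)$. The corresponding derivative $\dot\Lambda$ of $\Lambda_\psi$ is a finite signed measure, with Fourier transform $\sigma\dot\sigma\|u\|^2\widehat\Lambda_\psi(u)$. If $\dot\sigma\ne0$, then $(1+\|u\|^2)\widehat\Lambda_\psi$ is the transform of a finite signed measure. But

$$(1+\|u\|^2)^{-1}=\int_0^\infty e^{-\tau(1+\|u\|^2)}d\tau$$

is the transform of a probability density, so $\Lambda_\psi$ would have a density. Hence $\dot\sigma=0$ and $\dot\Lambda=0$. The derivative of the density of $Z$ then vanishes, so $\dot m=\dot\omega=0$. ∎

**Lemma 13.** *Assume H4. For $\delta\in(0,1]$, let $\theta^\delta$ be obtained from $\theta^\star$ by adding $\delta$ to each variance $(\omega_r^\star)^2$. Then $\mathrm{KL}(p_k^\star\|p_{k,\theta^\delta})\le C\delta^2$, with $C=C(R,J,C_\star)$.*

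*Proof.* Let $\mathsf P_z:=\mathcal N(f_k(z),(\sigma^\star)^2I)$. The two laws to be compared are $\mathbb E\,\mathsf P_Z$ and $\mathbb E\,\frac12(\mathsf P_{Z+u}+\mathsf P_{Z-u})$. Here $Z$ has the true law of $Z_k$, and $u\sim\mathcal N(0,\delta I)$ is independent of $Z$. By joint convexity of KL, it suffices to bound the divergence for fixed $(z,u)$ and to integrate. Set

$$\Delta_1:=\frac{f_k(z+u)-f_k(z-u)}{2\sigma^\star},\qquad\Delta_2:=\frac{f_k(z+u)+f_k(z-u)-2f_k(z)}{2\sigma^\star}.$$

With $\xi\sim\mathcal N(0,I_J)$, a direct computation gives

$$\mathrm{KL}\Big(\mathsf P_z\,\Big\|\,\frac{\mathsf P_{z+u}+\mathsf P_{z-u}}2\Big)=\frac{\|\Delta_2\|^2+\|\Delta_1\|^2}2-\mathbb E\log\cosh\langle\xi-\Delta_2,\Delta_1\rangle.$$

The expectation is an even convex function of $\Delta_2$, so it is minimal at $\Delta_2=0$. Since $\log\cosh x\ge x^2/2-x^4/12$, the divergence is at most $\|\Delta_2\|^2/2+\|\Delta_1\|^4/4$. By H4a), this is at most $C\|u\|^4e^{C(\|z\|+\|u\|)}$. By H4b), its expectation is at most $C\delta^2$. ∎

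## C Proof of Theorem 3

Set $G(b):=\ell(\nu^\star,b)-\ell(\nu^\star,0)$. Then $G\in\mathcal C$, $G(0)=0$, and $\mathbb Ee^{G(b)}=1$ for every $b$.

**The non-asymptotic bound.** By Proposition 2(ii), Markov's inequality and Fubini's theorem,

$$\mathbb P(\mathcal F)\le e(1+t^2)|w_t^+|.$$

We may assume $4de^{-t^2/2}<1$. Then $t^2>2$ and $d|v_t|<1/10$, so $|w_t^+|\le\frac43d|v_t|$. By Eq. (7),

$$\mathbb P(\mathcal F)\le\tfrac83(1+t^{-2})\,d\,e^{-t^2/2}\le4d\,e^{-t^2/2}.$$

**The asymptotic upper bound.** Since $d\bar\Phi(t)\to0$, we have $t\to\infty$. Set $t':=t-1/t$, so that $\bar\Phi(t')\sim e\,\bar\Phi(t)$. On $\mathcal F$, there is $b\neq0$ with $G(b)\ge t\|b\|_1$. We distinguish two cases.

Suppose first that $\|b\|_1>\sqrt t$. Then $G(b)-t'\|b\|_1\ge t^{-1/2}$, and Proposition 2(i) gives $\int e^Gdw_{t'}^+\ge t^{-1/2}$. By Eq. (7), $|w_{t'}^+|=O(d\bar\Phi(t)/t)$. By Markov's inequality, this case has probability $o(d\bar\Phi(t))$.

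Suppose now that $\|b\|_1\le\sqrt t$. Set

$$\zeta:=\max_{r,j}\Big|N^{-1/2}\sum_kx_{kj}\eta_{kr}\Big|,\qquad V:=e^{\sqrt t(\zeta-t)}.$$

By Eq. (10), $\mathbb E[e^{\|b\|_1(\zeta-t)}\,|\,Y]\ge1$. Jensen's inequality then gives $\mathbb E[V|Y]\ge1$. We use a classical device for tail bounds under convex domination (see Bentkus, 2004). With $\beta:=e^{-1/\sqrt t}$, the probability of this case is at most $\mathbb E(V-\beta)_+/(1-\beta)$.

By H1, $\mathbb P(\zeta>t'+u)\le2d\,\bar\Phi(t')e^{-t'u}$ for $u\ge0$. Since $V=\beta$ when $\zeta=t'$,

$$\frac{\mathbb E(V-\beta)_+}{1-\beta}=\frac{\beta\sqrt t}{1-\beta}\int_0^\infty e^{u\sqrt t}\,\mathbb P(\zeta>t'+u)\,du\le\frac{t}{t'-\sqrt t}\;2d\,\bar\Phi(t'),$$

where we used $\beta/(1-\beta)\le\sqrt t$. The right-hand side is $(e+o(1))\,2d\bar\Phi(t)$.

**The lower bound.** Fix $\varepsilon\in(0,1)$. Set $\tau:=t-(1-\varepsilon)/t$ and $\chi(u):=\operatorname{sign}(u)\mathbf 1_{|u|>\tau}$. Take $N=D$ and $x_{kj}=\sqrt N\,\mathbf 1_{k=j}$. Let the first component of $f_k(z)$ be

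$$A\sum_r3^r\chi\big((z_r-a_r^\star)/\omega_r^\star\big),$$

and let the other components be zero. By Eq. (10), the partial derivatives of $G$ at $0$ are the variables $\mathbb E[\eta_{kr}|Y_k]$.

The observation $Y_k$ depends on $\eta_k$ only through $(\chi(\eta_{kr}))_r$. As $A\to\infty$, this vector can be recovered from $Y_k$ with probability tending to one. Hence $\mathbb E[\eta_{kr}|Y_k]\to\mathbb E[\eta_{kr}|\chi(\eta_{kr})]$ in probability. On $\{|\eta_{kr}|>\tau\}$, the limit has modulus $\tau+1/\tau+O(\tau^{-3})$, which exceeds $t$ for large $t$. When a partial derivative exceeds $t$ in modulus, $0$ is not a maximizer. Therefore

$$\pi(t,d)\ge1-(1-2\bar\Phi(\tau))^d\sim e^{1-\varepsilon}\,2d\,\bar\Phi(t).$$

We conclude by letting $\varepsilon\to0$. ∎

## D Proof of Theorem 4

**Proof of (i).** Define $\alpha$ by $\alpha^3=1-\varepsilon$, and set

$$\tau:=\alpha t,\qquad G(b):=\alpha\Big(\max_{\nu\in K}\ell(\nu,b)-\ell(\nu^\star,0)\Big).$$

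By Proposition 1, $G\in\mathcal C$, and clearly $G(0)\ge0$. On $\mathcal F$, the function $G-\tau\|\cdot\|_1$ has a non-zero maximizer. Let $\mathcal A:=\bigcap_k\mathcal A_k$, with the events of Lemma 10. Proposition 2(ii) gives

$$\mathbb P(\mathcal F)\le\frac1N+e(1+\tau^2)\int\mathbb E\big[e^{G(b)}\mathbf 1_{\mathcal A}\big]\,w_\tau^+(db).\tag{16}$$

Fix $b$ and an integer $\kappa\ge3q/\varepsilon$. The functions $X_k(\cdot,b)\mathbf 1_{\mathcal A_k}-N^{-2}$ are independent, and their exponentials have mean at most $e^{-N^{-2}}(1+N^{-2})\le1$. By Lemma 10, they satisfy the assumptions of Lemma 11 with $A=CL^\kappa$. On $\mathcal A$, their sum is $\ell(\cdot,b)-\ell(\nu^\star,0)-1/N$. Hence

$$\mathbb E\big[e^{G(b)}\mathbf 1_{\mathcal A}\big]\le CN^{\varepsilon}(1+\|b\|_1)^{C_2}\le CN^\varepsilon\prod_{i=1}^d(1+|b_i|)^{C_2},$$

where the constants depend only on $\varepsilon$, $R$, $J$ and $M$. The integral in Eq. (16) is therefore at most

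$$CN^\varepsilon\big((1+m_\tau)^d-1\big),\qquad m_\tau:=\int(1+|u|)^{C_2}\,v_\tau(du).$$

For $\tau\ge1$, we have $m_\tau\le C\tau^{C_2}e^{-\tau^2/2}$, so $(1+\tau^2)m_\tau\le C_3e^{-\alpha\tau^2/2}$. If $\tau<1$ or $C_3de^{-\alpha\tau^2/2}>1$, Eq. (8) is trivial for $C$ large enough. Otherwise $(1+m_\tau)^d-1\le2dm_\tau$, and Eq. (8) follows from $\alpha\tau^2=(1-\varepsilon)\lambda^2/N$.

If $d\ge N^c$ and $\lambda\ge(1+c')\lambda_\star$, the last term of Eq. (8) is at most $Cd^{\,\varepsilon/c+1-(1-\varepsilon)(1+c')^2}$. The exponent is negative for small $\varepsilon$.

**Proof of (ii).** Take $f_k(z)=(Nz_1,0,\dots,0)$. Under $\theta$, the variable $V_k:=Y_{k1}/N$ has law $\mathcal N(a_1+\langle x_k,\mu_1\rangle,\ \omega_1^2+\sigma^2/N^2)$. The other components of $Y_k$ are independent of $V_k$, and their law involves only $\sigma$.

Let $\bar V$ and $\hat v$ be the empirical mean and variance of the $V_k$. They converge in probability to $a_1^\star$ and $(\omega_1^\star)^2$. Since $\nu^\star$ is interior to $K$, with probability tending to one every maximizer with $\mu=0$ satisfies $a_1=\bar V$ and $\omega_1^2+\sigma^2/N^2=\hat v$.

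Let $u$ be the unit vector with components $(V_k-\bar V)/\sqrt{N\hat v}$. At such a maximizer, the first-order condition in $\mu_1$ gives

$$\max_{j\le D}\Big|\sum_kx_{kj}u_k\Big|\le t\,\frac{\sqrt{\hat v}}{\omega_1}\le t\Big(1+\frac{M^2}N\Big).\tag{17}$$

Under $\theta^\star$, the law of the data does not depend on the design. Draw the columns of the design as $\sqrt N\,\Xi_j/\|\Xi_j\|$, where the $\Xi_j$ are independent standard Gaussian vectors, independent of the data. The variables $\langle\Xi_j,u\rangle$ are independent and standard Gaussian. Since $\log D=o(N)$, we have $\max_j|\|\Xi_j\|^2/N-1|\to0$ in probability.

The left-hand side of Eq. (17) is thus $(1+o_{\mathbb P}(1))\sqrt{2\log d}$, and Eq. (17) fails with probability tending to one. This holds on average over the designs, hence for some deterministic sequence of designs.

For the unscaled penalty, the same argument applies with the bound $t\sqrt{\hat v}$ in Eq. (17). This proves the remark that follows the theorem. ∎

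## E Proof of Theorem 5

Set $\ell^\star:=\sum_k\log p_k^\star(Y_k)$ and $\lambda_0:=(1+\varepsilon/2)\lambda_\star$. Note that $\lambda-\lambda_0\ge\varepsilon\lambda/4$. For a deterministic $\mu^\circ\in\mathbb R^d$, define

$$W(\mu^\circ):=\sup_{\theta\in\Theta}\Big\{\ell(\theta)-\ell^\star+\frac\varepsilon4H^2(\theta)-\lambda_0\|\mu-\mu^\circ\|_\omega\Big\}.$$

**Proposition 14.** *Let $\alpha:=1/(1+\varepsilon/2)\in[2/3,1)$. Then $\mathbb Ee^{\alpha W(\mu^\circ)}\le2e^{c_0}(5NM^2)^q$.*

*Proof.* Set $G:=\alpha(\ell-\ell^\star)+(1-\alpha)H^2$. By Hölder's inequality,

$$\int(p_k^\star)^{1-\alpha}p_{k,\theta}^\alpha\le\Big(\int\sqrt{p_k^\star p_{k,\theta}}\Big)^{2(1-\alpha)}\le\exp\big(-2(1-\alpha)h^2(p_k^\star,p_{k,\theta})\big).$$

Hence $\mathbb Ee^{G(\theta)}\le1$ for every $\theta$. We have $\alpha\varepsilon/4=(1-\alpha)/2$ and $\alpha\lambda_0=\lambda_\star$, so Lemma 9 gives

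$$\alpha W(\mu^\circ)\le c_0+\max_{\nu'}\sup_\mu\big\{G(\nu',\mu)-\lambda_\star\|\mu-\mu^\circ\|_{\omega'}\big\}.$$

Fix $\nu'$. By Proposition 1, $G$ belongs to $\mathcal C$ as a function of the variables $\sqrt N(\mu_r-\mu_r^\circ)/\omega_r'$. Apply Proposition 2(i) with $t_\star:=\sqrt{2\log d}$. The exponential of the inner supremum then has mean at most $|w_{t_\star}|\le\exp(1/(e\log d))\le2$. We conclude by summing over $\nu'$. ∎

For every $\theta\in\Theta$, the inequality $F(\hat\theta)\ge F(\theta)$ and the definition of $W(0)$ give

$$\frac\varepsilon4\big(H^2(\hat\theta)+\lambda g(\hat\theta)\big)\le\ell^\star-\ell(\theta)+\lambda g(\theta)+W(0).\tag{18}$$

By Proposition 14 and Jensen's inequality, $\mathbb EW(0)\le C_0\log(NM)$. Taking expectations in Eq. (18) proves the theorem. ∎

## F Proofs of the results of Section 4

We write $m_{kr}:=a_r+\langle x_k,\mu_r\rangle$.

**Proof of Theorem 6.** By Proposition 14 and Markov's inequality, with probability at least $1-2/N$, both $W(0)$ and $W(\mu^\star)$ are at most $C\log N$. We work on this event.

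Eq. (18) with $\theta=\theta^\star$ gives $g(\hat\theta)\le C$. Hence $\Delta:=\hat\mu-\mu^\star$ satisfies $\|\Delta\|_1\le C$, and all the $\hat m_k$ and $m_k^\star$ lie in a fixed compact set. By Lemma 12 and H3b),

$$H^2(\hat\theta)\ge cN\|\hat\theta-\theta^\star\|^2-C\|\Delta\|_1^2\log d.$$

Since $\log d=o(\lambda)$ and $\|\Delta\|_1\le C$, the last term is at most $\lambda\|\Delta\|_{\hat\omega}$ for large $N$. Thus

$$cN\|\hat\theta-\theta^\star\|^2\le H^2(\hat\theta)+\lambda\|\Delta\|_{\hat\omega}.\tag{19}$$

Let $\Delta^0$ be the restriction of $\Delta$ to the support of $\mu^\star$. By the triangle inequality,

$$\|\hat\mu\|_{\hat\omega}\ge\|\mu^\star\|_{\hat\omega}+\|\Delta\|_{\hat\omega}-2\|\Delta^0\|_{\hat\omega}.$$

We combine this with $F(\hat\theta)\ge F(\theta^\star)$ and the definition of $W(\mu^\star)$:

$$\frac\varepsilon4\big(H^2(\hat\theta)+\lambda\|\Delta\|_{\hat\omega}\big)\le2\lambda\|\Delta^0\|_{\hat\omega}+\lambda\big(\|\mu^\star\|_{\omega^\star}-\|\mu^\star\|_{\hat\omega}\big)+W(\mu^\star).$$

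Here $\|\Delta^0\|_{\hat\omega}\le M\sqrt s\,\|\Delta\|$ and $\|\mu^\star\|_{\omega^\star}-\|\mu^\star\|_{\hat\omega}\le C_\star M^2\|\hat\omega-\omega^\star\|$. With Eq. (19), we obtain

$$N\|\hat\theta-\theta^\star\|^2\le C\lambda\sqrt s\,\|\hat\theta-\theta^\star\|+C\log N.$$

The result follows since $\lambda^2\le8N\log d$. ∎

**Proof of Theorem 7.** Set $\delta:=\rho_N^{1/5}$. For large $N$, the parameter $\theta^\delta$ of Lemma 13 belongs to $\Theta$, and $\lambda g(\theta^\delta)\le CN\rho_N^{1/2}\delta^{-1/2}$. By Theorem 5 and Lemma 13,

$$\mathbb E\big[H^2(\hat\theta)+\lambda g(\hat\theta)\big]\le C\big(N\delta^2+N\rho_N^{1/2}\delta^{-1/2}+\log N\big)\le CN\rho_N^{2/5}.$$

This proves the first bound. It also gives $\mathbb E\,g(\hat\theta)\le C\rho_N^{-1/10}$. If the event in Eq. (9) fails, then $g(\hat\theta)>u^{-1/2}\rho_N^{-1/10}$. We conclude by Markov's inequality. ∎

**Proof of Proposition 8.** Under $\theta$, $Y_k$ is Gaussian with mean $Tm_k$ and covariance $T\operatorname{diag}(\omega_r^2)T'+\sigma^2I$. Since $T$ has rank $R<J$, this covariance is an injective linear function of $(\omega_1^2,\dots,\omega_R^2,\sigma^2)$. The eigenvalues of the true covariance lie in a fixed compact subset of $(0,\infty)$.

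The affinity $1-h^2$ between $\mathcal N(0,I)$ and $\mathcal N(m,\operatorname{diag}(v_i))$ equals

$$\prod_i\Big(\frac{2\sqrt{v_i}}{1+v_i}\Big)^{1/2}\exp\Big(-\frac{m_i^2}{4(1+v_i)}\Big).$$

After whitening and rotating, this formula yields

$$h^2(p_k^\star,p_{k,\hat\theta})\ge c\min\big(1,\ \|\hat m_k-m_k^\star\|^2+\hat\omega_1^4\big).$$

Fix $u>0$ such that the event in Eq. (9) has probability at least $1/2$, and work on this event.

If $\|\hat\mu_1\|_1\ge1/2$, then $\hat\omega_1^4\ge c\rho_N^{2/5}$, so $H^2(\hat\theta)\ge cN\rho_N^{2/5}$.

Otherwise $|\langle x_k,\hat\mu_1\rangle|\le1/2$ for all $k$, and

$$\hat m_{k1}-m_{k1}^\star=\hat a_1-a_1^\star+\langle x_k,\hat\mu_1\rangle-(-1)^k.$$

This quantity has modulus at least $1/2$ for all odd $k$ if $\hat a_1\ge a_1^\star$, and for all even $k$ if $\hat a_1<a_1^\star$. Hence $H^2(\hat\theta)\ge cN$. In both cases $H^2(\hat\theta)\ge cN\rho_N^{2/5}$, which concludes the proof. ∎
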